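\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\def\CBT{C_{\rm BT}}
\begin{document}

\title{Saddle-node loop bifurcations in two classes of neuron models
with arbitrarily many restorative gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How a neuron encodes and synchronizes depends on the bifurcation at which it
starts to fire. Hesse, Schleimer and Schreiber argued that, in planar models,
the capacitances with a saddle-node on invariant cycle (SNIC) onset are
enclosed by two saddle-node loop (SNL) bifurcations. Here we prove this
enclosure for models with any number of restorative gates and an N-shaped
steady-state current, under either of two explicit conditions. The first
concerns static currents and leaves all time constants free. The second asks
for a current affine in the gates and for time constants that agree at a
single voltage. Planar models need neither. For the lower SNL bifurcation we
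exclude a homoclinic orbit at the Bogdanov-Takens point, and we show that its
absence is generic. In both classes the SNIC need not be assumed: an
afterhyperpolarization at one capacitance above the Bogdanov-Takens value
forces a SNIC interval that ends in an SNL bifurcation. Some restriction on
the gates is necessary. We construct a three-dimensional model, not
restorative, whose SNIC interval has an SNL bifurcation at neither end.
\end{abstract}
\maketitle

\section{Introduction}

Neurons with similar firing rates can respond very differently to their input,
because their spikes are created by different bifurcations \cite{Izh}. Onset
at a \emph{saddle-node on an invariant cycle} (SNIC) and onset at a saddle
homoclinic orbit are separated by the \emph{saddle-node loop} (SNL)
bifurcation. Passing it changes phase response and synchronization
\cite{HSS}, and a rise in temperature can suffice to do so \cite{Temp}. It is
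therefore of interest to know which neurons possess such a point.

Hesse, Schleimer and Schreiber \cite{HSS} addressed this question for models
with a single gating variable. They concluded that, starting from a SNIC, both
raising and lowering the capacitance lead to an SNL point, and that the lower
one is met before the Bogdanov-Takens (BT) point. Their argument builds on the
planar relaxation limit \cite{DMW}. Most conductance-based models have several
gates, however. For these, the general results known to us are local: they
concern BT points and their degenerations
\cite{Kirst,Pereira,AlD}. The unfolding of an SNL orbit is understood in every
dimension \cite{Schecter,ChowLin}, and planar loops through an additional
saddle have been analyzed as well \cite{NAT}, but these theories take the loop
as given.

In this article we prove the enclosure globally in the capacitance, for two
classes of models with an N-shaped steady-state current and any number of
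restorative gates. The lower SNL point requires a genericity condition. Within
these classes we replace the assumption of a SNIC by the weaker one of an
afterhyperpolarization. For a subclass we derive the afterhyperpolarization
from an explicit inequality. We also show that, for unrestricted gates, the
enclosure fails as soon as there are two of them.

The proof is a shooting argument of the kind used for the Lorenz equations
\cite{HT,Leonov}. Such arguments can fail if the orbit grazes the chosen
section or is captured by another invariant set (see Ref.~\cite{Belykh} on the
latter). Our main work is to exclude both for several gates. We borrow the
equivalent potentials of Ref.~\cite{KAM}, and the counterexample adapts the
idea of Wilson's plug \cite{Wilson}.

Section~\ref{sec.model} defines the models, and Sec.~\ref{sec.onset} the orbit
that is followed. The results are stated in Secs.~\ref{sec.main}
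and~\ref{sec.counter} and proved in the appendices.

\section{Conductance-based models with several gates}\label{sec.model}

We consider a voltage $v$ and $d\ge1$ gates $x=(x_1,\dots,x_d)$,
\begin{equation}\label{eq.model}
C\dot v=F(v,x),\qquad \dot x_j=\frac{x_{j\infty}(v)-x_j}{\tau_j(v)} .
\end{equation}
Here $C>0$ is the capacitance and $F=I_{\rm SN}-I_{\rm ion}$ is the net inward
current, with the input fixed at the fold value $I_{\rm SN}$ where the resting
state disappears. Instantaneous gates are part of $I_{\rm ion}$. All functions
are $C^\infty$. We write $\partial_j=\partial/\partial x_j$ and
$\Phi(v)=F(v,x_\infty(v))$. Inequalities between vectors hold componentwise.

\paragraph*{(A1)} On $\Omega=[v_-,v_+]\times[0,1]^d$ we have $\tau_j>0$,
$0<x_{j\infty}<1$, $x_{j\infty}'>0$ and $F(v_-,x)>0>F(v_+,x)$.

\paragraph*{(A2)} $\Phi$ has exactly two zeros $v_0<v_1$ in $[v_-,v_+]$, with
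$\Phi'(v_0)=0<\Phi''(v_0)$ and $\Phi'(v_1)<0$.

\paragraph*{(A3)} The gates are \emph{restorative}: $\partial_jF<0$ on $\Omega$.

\medskip
By (A1), $\Omega$ is forward invariant. All orbits, maxima and minima are taken
in $\Omega$. An inactivation gate $h$ enters as $x_j=1-h$. Assumption (A2)
describes an N-shaped steady-state current at its fold. It gives $\Phi\ge0$
below $v_1$ and $\Phi<0$ above. Assumption (A3) is a global form of the notion
in Ref.~\cite{Franci}. It holds for potassium activation and sodium
inactivation between the two reversal potentials.

The fixed points $P_i=(v_i,x^i)$, $x^i=x_\infty(v_i)$, $i=0,1$, do not depend
on $C$. With $\beta_j(v)=-\partial_jF(v,x_\infty(v))\,x_{j\infty}'(v)$, put
\begin{align}
C_*(v)&=\sum_j\beta_j(v)\tau_j(v),\qquad \CBT=C_*(v_0),\\
\overline C&=\sum_j\max|\partial_jF|\,\max x_{j\infty}'\,\max\tau_j .
\end{align}
The value $\CBT$ is the BT point, compare Ref.~\cite{Kirst}. For $C>\CBT$,
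$P_0$ is a saddle-node with $d$ stable directions [Observation~2].

\section{One orbit decides the type of spike onset}\label{sec.onset}

\subsection{Loops and afterhyperpolarization}

An \emph{onset orbit} is a nonconstant solution that tends to $P_0$ as
$t\to-\infty$ and has $\dot v\ge0$ at all sufficiently early times. It is a
\emph{loop} if it also tends to $P_0$ as $t\to\infty$. It shows an
\emph{afterhyperpolarization} (AHP) if $v<v_0$ at some time.

For $C>\CBT$ there is exactly one onset orbit, $X_C$. If it is a loop, it
returns either along the center direction (SNIC) or within the strongly stable
manifold (SNL). We call an SNL \emph{big} if it shows an AHP and \emph{small}
otherwise. A \emph{SNIC window} is a maximal interval of capacitances $C>\CBT$
with a SNIC. A loop at $C=\CBT$ is called a \emph{BT loop}.

\subsection{Two conditions that prevent grazing}

A \emph{passage} is a time with $v=v_1$, and it is \emph{simple} if
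$\dot v\ne0$. A spike contributes two passages. In order to count them, we need
them to be simple. Let $\Phi_j(v)$ be the value of $F(v,x)$ at $x_j=x_j^1$ and
$x_k=x_{k\infty}(v)$ for $k\ne j$. This is the steady-state current with one
gate frozen.

\paragraph*{(A4)} At least one of the following holds.

\emph{(A4a) No gate is redundant.} There are $v_\flat<v_1<v_\sharp$ in
$[v_-,v_+]$ such that, for every $j$,
\begin{align*}
&\Phi_j>0\ \text{on }(v_1,v_\sharp], &&F(v_\sharp,x)>0\ \text{if }x_j\le x_j^1,\\
&\Phi_j<0\ \text{on }[v_\flat,v_1), &&F(v_\flat,x)<0\ \text{if }x_j\ge x_j^1 .
\end{align*}

\emph{(A4b) The kinetics match at one voltage.} Either $d=1$, or
$F(v_1,\cdot)$ is affine and $\tau_1(v_1)=\dots=\tau_d(v_1)$.

\medskip
Condition (A4a) expresses that every gate is needed to end a spike, and that
every gate must recover before the next one. It allows nonlinear dependence on
the gates and does not involve the functions $\tau_j$. Condition (A4b) allows
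any number of channels with different activation curves and reversal
potentials, and restricts their time constants only at $v_1$. It contains all
planar models.

\section{SNL bifurcations occur in every dimension}\label{sec.main}

\paragraph*{\textbf{Theorem 1}}
\emph{Let $d\ge1$ and assume (A1)--(A4).}

\emph{(a) Every SNIC window is an open interval $(C_-,C_+)$ with
$C_+\le\overline C$, and there is an SNL at $C_+$. If there is no BT loop, then
$C_->\CBT$ and there is an SNL at $C_-$.}

\emph{(b) If an AHP occurs at some $C_0>\CBT$, then there is a SNIC window
whose upper end is a small SNL in $(C_0,\overline C]$. Every SNIC shows an
AHP.}

\emph{(c) Suppose there is no BT loop. A big SNL that lies below all small
ones exists if and only if an AHP occurs for all $C$ slightly above $\CBT$. In
that case some SNIC window extends from a big to a small SNL,}
\begin{equation}\label{eq.seq}
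\CBT<C_{\rm big\,SNL}<C_{\rm small\,SNL}\le\overline C .
\end{equation}

\emph{(d) If (A4a) holds with $v_\flat\le v_0$, an AHP occurs whenever
$\CBT<C<\underline C$, with the explicit constant $\underline C$ of
Eq.~\eqref{eq.Clow}.}

\emph{(e) The absence of a BT loop is generic: it holds for a residual set of
the small smooth changes of $F$ specified in Lemma~7. These changes preserve
(A1)--(A4), $\Phi$ and $\CBT$.}

\medskip
In the situation of (d), the inequality $\CBT<\underline C$ thus generically
yields the whole sequence~\eqref{eq.seq}, without knowledge of any trajectory.
Appendix~\ref{sec.explicit} gives models that satisfy it, for every $d$ and
every prescribed set of functions $\tau_j$.

The equalities in (A4b) need only hold approximately.

\paragraph*{\textbf{Corollary}}
\emph{Let the model depend smoothly on finitely many further parameters
$\theta$. Suppose that at $\theta=0$ it satisfies (A1)--(A4), has a SNIC at
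$C_0$, and has no BT loop. Then for small $\theta$, at the continued fold
current $I_{\rm SN}(\theta)$, the value $C_0$ lies in a SNIC window with an SNL
at both ends.}

\medskip
Without (A4), there are only two other ways for a window to end above $\CBT$.

\paragraph*{\textbf{Theorem 2}}
\emph{Assume (A1)--(A3). Every SNIC window is bounded by $\overline C$. At an
end $C^*>\CBT$, either there is an SNL, or $X_{C^*}$ tends to $P_1$ although
$P_1$ is not a hyperbolic sink, or the number of passages of the SNIC loop
tends to infinity as $C\to C^*$.}

\section{A second gate can remove the SNL bifurcations}\label{sec.counter}

The enclosure does not follow from the shape of the steady-state current alone.

\paragraph*{\textbf{Theorem 3}}
\emph{Take a planar model satisfying (A1)--(A3) with a SNIC at $C_0$, and any
$C_a\in(\CBT,C_0)$. One can add a second gate and a smooth current so that the
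new model satisfies (A1) and (A2), has the same $\Phi$ and $\CBT$, and has}

\emph{(i) a SNIC window around $C_0$ with both ends in $(C_a,\infty)$;}

\emph{(ii) no SNL at any $C\ge C_a$.}

\emph{If the planar current is affine in its gate, (A4b) can be kept as well.}

\medskip
Suitable planar models exist by Theorem~1(b,d) and
Appendix~\ref{sec.explicit}. Hence the unrestricted enclosure fails in
dimension three, and (A3) cannot be omitted from Theorem~1.

\section{Discussion}

In the two classes studied here, negative feedback and a conserved spike count
take over the role of planar topology. The proof uses neither the relaxation
limit nor a second BT point. It also dispenses with the assumptions in
Ref.~\cite{HSS} of an excitation block and of a unique attractor at all
subthreshold currents.

Our proof is independent of the planar one. The preprint version of that
argument evaluates a Melnikov integral with a scalar product in place of the
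wedge product. The wedge product is proportional to $\dot v\,\dot x_1$, which
changes sign along a loop. Accordingly, we claim neither that the SNIC window
is unique nor that the SNL orbits split transversally in $C$. Moreover,
Ref.~\cite{HSS} asserts that the lower SNL is big. We do not derive this from
the assumptions made there. Theorem~1(c) gives an exact criterion instead.

Two questions remain. We have not established (A4) or a substitute for the
Wang-Buzs\'aki model \cite{WB}, whose two gates are restorative. We also do not
know whether the last alternative of Theorem~2 can eliminate all SNL points in
a restorative model. The current added in Theorem~3 is a localized smooth
function that is not restorative, and it is not meant to describe a known
channel.

\appendix

\section{Dynamics at a fixed capacitance}

In this appendix and the next we assume (A1)--(A3). A \emph{sink} is a fixed
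point all of whose eigenvalues have negative real part.

\subsection{Lags and local structure}

\paragraph*{\textbf{Observation 1} Gates average the past voltage, and lags of
a common sign keep it.}
On a solution defined in $\Omega$ for all earlier times,
\begin{equation}\label{eq.avg}
x_j(t)=\int_{-\infty}^t
\frac{e^{-\int_s^t\mathrm dt'/\tau_j}}{\tau_j(v(s))}\,
x_{j\infty}(v(s))\,\mathrm ds .
\end{equation}
The weight is positive and has total mass one. Define the \emph{lags}
$y_j=x_{j\infty}(v)-x_j$ and
$b_j=-\int_0^1\partial_jF(v,x_\infty(v)-sy)\,\mathrm ds>0$. Then
\begin{equation}\label{eq.lag}
F=\Phi(v)+\sum_kb_ky_k,\qquad
\dot y_j=\frac{x_{j\infty}'}{C}F-\frac{y_j}{\tau_j}.
\end{equation}
Along a solution, this is a linear system for $y$ with positive off-diagonal
coefficients and a forcing that has the sign of $\Phi$. Hence $y\ge0$ persists
while $v\le v_1$, and then $F\ge\Phi\ge0$. Likewise $y\le0$ persists while
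$v\ge v_1$, and then $F\le\Phi\le0$.

\paragraph*{\textbf{Observation 2} The fixed points.}
A number $\mu$ with ${\rm Re}\,\mu\ge0$ is an eigenvalue at $P_i$ exactly if
\begin{equation}\label{eq.char}
\mu\Big[C-\sum_j\frac{\beta_j\tau_j}{1+\mu\tau_j}\Big]=\Phi'(v_i),
\end{equation}
with the same multiplicity and with coefficients evaluated at $v_i$. If
$C\ge C_*(v_i)$ and $\mu\neq0$, the bracket has positive real part, because
$|1+\mu\tau_j|>1$. In contrast, ${\rm Re}[\Phi'(v_i)/\mu]\le0$. So $P_1$ is a
sink for $C\ge C_*(v_1)$. At $P_0$, zero is a simple eigenvalue for $C>\CBT$
and a double one for $C=\CBT$, and in both cases all others are stable. The
right and left null spaces at $P_0$ are spanned by
\begin{equation}\label{eq.null}
e=(1,x_\infty'),\qquad \ell=(C,\tau_1\partial_1F,\dots,\tau_d\partial_dF),
\end{equation}
and $\ell\cdot e=C-\CBT$.

We use the reduction theorem \cite[Chap.~5]{Shil}. Near a fixed point without
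unstable eigenvalues there are coordinates $(z,\zeta)$, of any prescribed
finite smoothness in state and parameters, such that $\zeta=0$ is a center
manifold, $z$ obeys the equation on that manifold independently of $\zeta$, and
a suitable norm of $\zeta$ decreases exponentially.

Let $C>\CBT$ and $\kappa=\Phi''(v_0)/2$. Comparing quadratic terms in
Eq.~\eqref{eq.lag} gives, on the center manifold and up to $O(|v-v_0|^3)$,
\begin{equation}\label{eq.cm}
\dot v=s_C(v-v_0)^2,\qquad y_j=\tau_jx_{j\infty}'s_C(v-v_0)^2,
\end{equation}
where $s_C=\kappa/(C-\CBT)>0$. We put $P_0$ at $z=0$ and orient $z$ so that its
differential there is a positive multiple of $\ell$. Then $\dot z>0$ for
$z\ne0$. The branch $\zeta=0$, $z>0$ is the unique onset orbit, and it depends
continuously on parameters. It is a SNIC if it later enters $z<0$, and an SNL
if it enters $z=0$. In particular, a SNIC persists under small changes of
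parameters. For $z<0$, $z$ decays algebraically, so the orbit arrives along $e$
from the side $v<v_0$. Thus every SNIC shows an AHP.

\subsection{The fate of an onset orbit}

\paragraph*{\textbf{Lemma 1} Large capacitance: For $C>\overline C$ there is
neither a loop nor an AHP.}
Let $\bar b_j$, $\bar s_j$, $\bar\tau_j$ be the three maxima in the definition
of $\overline C$, and
\begin{equation}\label{eq.lyap}
\Lambda=-\int_{v_0}^v\Phi+\sum_j\frac{\bar b_j}{2\bar s_j}y_j^2 .
\end{equation}
By Eq.~\eqref{eq.lag},
\begin{align*}
\dot\Lambda&\le-C\dot v^2+\sum_j\bar b_j
\Big(2|y_j\dot v|-\frac{y_j^2}{\bar s_j\bar\tau_j}\Big)\\
&\le-(C-\overline C)\dot v^2 .
\end{align*}
Along an onset orbit, $\Lambda$ is therefore negative and nonincreasing. But
$\Lambda\ge0$ on $v=v_0$. \hfill$\square$

\paragraph*{\textbf{Lemma 2} First crossings: On an onset orbit, $v$ increases
strictly from $v_0$ until it tends to $v_1$ or has a first passage. Up to and
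including that passage $x<x^1$, and the passage is simple. At a first return to
$v_0$, $x>x^0$ and $\dot v<0$.}
At early times, Eq.~\eqref{eq.avg} gives $y\ge0$. It also gives $v>v_0$, since
the orbit would otherwise be constant. By Observation~1,
$C\dot v\ge\Phi(v)>0$ until $v$ reaches $v_1$. The inequalities for $x$ follow
from Eq.~\eqref{eq.avg}, and those for $\dot v$ from (A3). \hfill$\square$

\medskip
From now on, $t=0$ is the time at which this first upstroke reaches
$(v_0+v_1)/2$.

\paragraph*{\textbf{Lemma 3} No hidden oscillations: An onset orbit on which
$v\le v_1$ for all large $t$, or $v\ge v_1$ for all large $t$, converges to
$P_0$ or $P_1$.}
It suffices to show that $v$ converges, since $x$ then converges too. Let
$v\le v_1$ for $t\ge T$. If $y\ge0$ at some time $t\ge T$, then $v$ is monotone
afterwards by Observation~1.

Otherwise, consider the equivalent potentials $u_j=x_{j\infty}^{-1}(x_j)$,
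which exist by Eq.~\eqref{eq.avg}. Their maximum $u$ exceeds $v$ for all
$t\ge T$. Every gate that attains the maximum is then decreasing, so $u$
decreases to a limit $u_\infty$. On the $\omega$-limit set, $u=u_\infty$ and
$v\le u_\infty$. Each point of this set lies on a complete orbit within the
set, and has $u_j=u_\infty$ for some $j$. By Eq.~\eqref{eq.avg}, this forces
$v=u_\infty$ at that point. Hence $v\to u_\infty$.

For $v\ge v_1$, use $y\le0$ and $\min_ju_j$ in the same way. \hfill$\square$

\paragraph*{\textbf{Lemma 4} No grazing and no unstable capture: Under (A4),
all passages of an onset orbit are simple. If there are finitely many and the
orbit tends to $P_1$, then $P_1$ is a sink.}

\emph{Case (A4a).} Consider a passage with $x<x^1$, so that $\dot v>0$. Suppose
that $v$ later returns to $v_1$ or tends to it. We claim that $x>x^1$ is
reached beforehand. Let $t'$ be the first zero of $\dot v$ after the passage.

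If $v(t')\le v_\sharp$, then $x(t')\le x_\infty(v(t'))$, because $v$ has been
increasing since the passage. If $x_j(t')\le x_j^1$ for some $j$, (A3) would
give $0=F\ge\Phi_j(v(t'))>0$. So $x(t')>x^1$. If $v(t')>v_\sharp$, then
$F\le0$ at the next time with $v=v_\sharp$, and (A4a) gives $x>x^1$ at that
time.

The inequality $x>x^1$ persists while $v\ge v_1$. The next passage therefore
has $x>x^1$ and $\dot v<0$. The same argument with $v_\flat$ and reversed
inequalities leads from such a passage to one with $x<x^1$. By Lemma~2 and
induction, all passages are simple.

Now let the orbit tend to $P_1$ after finitely many passages. By the claim, or
by Lemma~2 if there is no passage, $v-v_1$ and all $x_j-x_j^1$ eventually have
one strict sign. Say it is positive; the other case is symmetric. Then $y\le0$
at some later time, for otherwise $\min_ju_j>v_1$ would be nondecreasing, as in
Lemma~3. The inequality $y\le0$ persists. Put $b_j^1=-\partial_jF(P_1)$ and
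$W=\sum_jb_j^1\tau_j(v_1)|y_j|$. With $\rho=C_*(v_1)/C$, Eq.~\eqref{eq.lag}
gives, as $t\to\infty$,
\[
\dot W=(\rho+o(1))|\Phi|+(\rho-1+o(1))\sum_jb_j^1|y_j| .
\]
If $\rho>1$, then $W\ge0$ is eventually strictly increasing, which contradicts
$W\to0$. So $C\ge C_*(v_1)$, and $P_1$ is a sink by Observation~2.

\emph{Case (A4b).} We can write $F(v_1,x)=-B(x)\,r$, where $B>0$ is continuous
and $r=\sum_jc_j(x_j-x_j^1)$ with constants $c_j>0$. Let $w=v-v_1$, and let
$\tau$ be the common value of the $\tau_j(v_1)$. On $w=0$ we have
$\dot r=-r/\tau$. Hence
\begin{equation}\label{eq.shadow}
C\dot w=a\,w-B\,r,\qquad \dot r=c\,w-r/\tau
\end{equation}
with continuous functions $a,c$ on $\Omega$. Along an orbit this is a
homogeneous linear system. Thus $w$ and $r$ never vanish together, and all
passages are simple.

If the orbit tends to $P_1$, the matrix of Eq.~\eqref{eq.shadow} tends to a
matrix $M$ with $\det M=-\Phi'(v_1)/(C\tau)>0$. Nonreal eigenvalues of $M$
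would eventually keep the angular velocity of $(w,r)$ away from zero, giving
infinitely many passages. Two positive eigenvalues would eventually make a norm
of $(w,r)$ increase. So both eigenvalues are negative. The Jacobian at $P_1$
acts as $-1/\tau$ on the subspace $w=r=0$ and as $M$ on the quotient.
Therefore $P_1$ is a sink. \hfill$\square$

\section{Construction of the bifurcation sequence}

\subsection{The ends of a SNIC window}

Assume (A4) and fix $k\ge0$. By Lemmas~3 and~4, every onset orbit satisfies at
least one of the following:
\begin{itemize}
\item[(I)] its first $k+1$ passages exist and are simple;
\item[(II)] it tends to a sink;
\item[(III)] it is a loop with at most $k$ passages, all simple.
\end{itemize}
Properties (I) and (II) persist under small changes of the parameters and of
the state at $t=0$, and each excludes (III). This gives the \emph{limit
principle}: an onset orbit that is a limit of orbits of type (III) is itself of
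type (III).

\paragraph*{\textbf{Lemma 5} Orbits near a loop: Let $X_{C^*}$, $C^*>\CBT$, be
a loop with simple passages, and let $\mathcal N$ be a neighborhood of its
closure. For nearby parameters, the onset orbit either satisfies (I) and stays
in $\mathcal N$ up to passage $k+1$, or satisfies (III) and lies in
$\mathcal N$.}
Shrink $\mathcal N$ so that all passages within it are simple. The perturbed
orbit follows the loop into the chart of Observation~2, with $|z|$ and
$|\zeta|$ as small as we wish. If $z\le0$, it converges to $P_0$. If $z>0$, it
leaves the chart with smaller $|\zeta|$. It then follows the loop once more and
gains a passage, by Lemma~2. At most $k+1$ rounds have to be controlled, so
continuous dependence suffices. \hfill$\square$

\paragraph*{\textbf{Proof of Theorem 1(a)}}
A window is open by Observation~2 and bounded by Lemma~1. The number of
passages is locally constant on it: they are simple, and they occur between
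$t=0$ and the entry into $z<0$. So it equals a constant $k$. At an end
$C^*>\CBT$, the limit principle shows that $X_{C^*}$ is a loop. It is not a
SNIC, since a SNIC would extend the window. Hence it is an SNL.

If $C_-=\CBT$, choose $C_n\downarrow\CBT$ such that $X_{C_n}(0)$ converges. The
limiting solution has $\dot v\ge0$ and $v_0\le v\le(v_0+v_1)/2$ for $t\le0$. By
Eq.~\eqref{eq.avg} it converges backward to a fixed point, which must be $P_0$.
It is thus an onset orbit, and by the limit principle a BT loop.
\hfill$\square$

\paragraph*{\textbf{Proof of Theorem 1(b)}}
Let $\mathcal A$ be the set of $C>\CBT$ with an AHP. It is open, and bounded by
$\overline C$. By Lemma~2, the time $T(C)$ of the first return to $v_0$ is
continuous on $\mathcal A$. On a component of $\mathcal A$, the number of
passages before $T(C)$ is therefore a constant $k$. We show that every end
$C^*>\CBT$ of the component is a small SNL that borders a SNIC window inside
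the component. Applied to the upper end, this proves (b).

Since $C^*\notin\mathcal A$, Lemma~2 gives $v>v_0$ on all of $X_{C^*}$. Under
(I), nearby orbits would have $k+1$ passages before returning to $v_0$. Under
(II), they would never return. So $X_{C^*}$ is a loop without AHP, which is a
small SNL.

The closure of this loop meets $v=v_0$ only in $P_0$. By Lemma~5,
$X_C(T(C))\to P_0$ as $C\to C^*$ within the component. At these points $v=v_0$
and $x>x^0$. By Eq.~\eqref{eq.null} and (A3), their center coordinate satisfies
\[
z\le-c\,|x-x^0|+o(|x-x^0|)<0
\]
with some $c>0$. Hence $X_C$ is a SNIC for all $C$ in the component that are
close to $C^*$. \hfill$\square$

\paragraph*{\textbf{Proof of Theorem 1(c)}}
Suppose $\mathcal A$ has a component $(\CBT,C_s)$. By the preceding proof,
$C_s$ is a small SNL and the upper end of a window. By (a), the lower end of
this window is an SNL above $\CBT$. It lies in $\mathcal A$, so it is big, and
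no small SNL lies below it. Conversely, a big SNL belongs to a component of
$\mathcal A$. If there is no small SNL below it, that component extends down to
$\CBT$. \hfill$\square$

\paragraph*{\textbf{Proof of the Corollary}}
Count passages at the unperturbed level $v_1$, and let $k$ be their number at
$C_0$. At $\theta=0$, choose $C_2>\overline C$ and $C_1\in(\CBT,C_0)$ at which
(III) fails. Such a $C_1$ exists, since the limit taken in (a) would otherwise
produce a BT loop. At $C_1$ and $C_2$, (I) or (II) holds and persists for small
$\theta$. By Lemma~5 and compactness, one of (I)--(III) holds for all
$C\in[C_1,C_2]$ and all small $\theta$.

For such $\theta$, take the maximal interval around $C_0$ on which the orbit is
a SNIC with exactly $k$ passages, all simple. It is open and contained in
$(C_1,C_2)$. At its ends (I) and (II) are impossible, so (III) holds. A SNIC
there would extend the interval. Both ends are therefore SNL points.
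\hfill$\square$

\paragraph*{\textbf{Proof of Theorem 2}}
The bound is Lemma~1. If $v-v_1$ takes both signs at arbitrarily late times on
$X_{C^*}$, continuous dependence gives the third alternative. Otherwise
$X_{C^*}$ converges, by Lemma~3. Convergence to a sink would persist into the
window, and a SNIC would extend the window. This leaves the first two
alternatives. \hfill$\square$

\subsection{An explicit criterion}\label{sec.explicit}

Assume (A4a) with $v_\flat\le v_0$. By compactness there is
$v_s\in(v_1,v_\sharp)$ such that $F(v_\sharp,x)>0$ whenever
$x_j\le x_{j\infty}(v_s)$ for some $j$. Put
$\underline b=\min_j\min|\partial_jF|$, $\underline\tau=\min_j\min\tau_j$, and
\begin{align}
\eta&=\tfrac12\min_j\min\{x_j^1-x_j^0,\ x_{j\infty}(v_s)-x_j^1\},\nonumber\\
\underline C&=\eta^2\,\underline b\,\underline\tau/(v_\sharp-v_0).\label{eq.Clow}
\end{align}

\paragraph*{\textbf{Lemma 6} Fast strokes: An AHP occurs for
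$\CBT<C<\underline C$.}
On a monotone stroke within $[v_0,v_\sharp]$ on which
$|F|\ge\eta\underline b\,|y_j|$, we have
$|\mathrm dx_j/\mathrm dv|\le C/(\eta\underline b\,\underline\tau)$. So $x_j$
changes by at most $\eta C/\underline C<\eta$. Note also that (A3) and (A4a)
give $F(v,x^1)\le0$ on $[v_0,v_1]$ and $F(v,x^1)\ge0$ on $[v_1,v_\sharp]$.

Follow the first upstroke as long as $v<v_\sharp$ and all $x_j<x_j^1-\eta$.
Below $v_1$ we have $y\ge0$, hence $F\ge\underline b\,y_j$. From $v_1$ on,
$F\ge F(v,x^1)+\underline b\eta\ge\underline b\eta$, and $|y_j|\le1$. The
estimate applies, and $x_j\le x_j^0+\eta C/\underline C<x_j^1-\eta$. The orbit
therefore stays away from $P_1$ and crosses $v_\sharp$.

By Lemma~3, $v$ later falls to $v_s$. When it first comes back to $v_\sharp$,
$F\le0$ implies $x>x_\infty(v_s)$, and this persists until $v=v_s$. At that
time $y<0$ and $x_j>x_j^1+2\eta$. Follow the orbit as long as $v>v_0$ and all
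$x_j>x_j^1+\eta$. Above $v_1$ we have $y\le0$, hence $F<0$ and
$|F|\ge\underline b|y_j|$. From $v_1$ down, $F\le-\underline b\eta$. The same
estimate keeps all $x_j$ above $x_j^1+\eta$, so $v$ crosses $v_0$. This proves
Theorem~1(d). \hfill$\square$

\paragraph*{\textbf{Example}}
Let $d$ and smooth positive functions $\tau_j$ on $[-2,2]$ be given. Choose
$\phi$ with the properties of $\Phi$ in (A2), with $v_0=-1$ and $v_1=0$, such
that $|\phi|\le1/(8d)$ on $[-1,1]$, $\phi(-2)>1$ and $\phi(2)<-1$. Put
$x_{j\infty}=S=1/(1+e^{-\gamma v})$ and
\[
F=(v+3)\Big[\phi(v)+S(v)-\frac1d\sum_jx_j\Big].
\]
Then (A1)--(A3) hold, and $\Phi_j=(v+3)[\phi+(S-\frac12)/d]$. Since
$|S-\frac12|\ge\frac14\min(\gamma|v|/2,1)$, the function $\Phi_j$ has the sign
of $v$ on $[-1,1]$ for large $\gamma$. For large $\gamma$ we also have
$F(1,x)>0$ if some $x_j\le\frac34$, and $F(-1,x)<0$ if some $x_j\ge\frac12$. So
(A4a) holds with $v_\flat=-1$ and $v_\sharp=1$, and we may take
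$\eta=\frac18$. This gives $\underline C=\underline\tau/(128d)$, whereas
$\CBT\le2\gamma e^{-\gamma}\max_j\tau_j(-1)$ tends to zero as
$\gamma\to\infty$.

\subsection{BT loops are exceptional}

Assume (A4). Fix a small closed ball around $P_0$ in the interior of $\Omega$
and in $v<v_1$. Let $\mathcal F$ be the Fr\'echet space of smooth functions
supported in this ball that vanish, with their gradient, on the curve
$x=x_\infty(v)$. For $\Psi$ in an open neighborhood $\mathcal F_0$ of zero in
$\mathcal F$, the current $F+\Psi$ satisfies (A1)--(A4) with the same $\Phi$
and $\CBT$.

\paragraph*{\textbf{Lemma 7} Genericity: For a residual set of
$\Psi\in\mathcal F_0$ there is no BT loop.}
The set of $\Psi\in\mathcal F_0$ that admit a BT loop with at most $k$ passages
is closed in $\mathcal F_0$, by the limit argument of Theorem~1(a). We show
that it has no interior.

At $C=\CBT$, the center manifold is two-dimensional with a nonzero nilpotent
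linear part. Let $f$ denote the vector field. Differentiating
$f(v,x_\infty(v))=(\Phi/C,0)$ twice gives
$\ell\cdot D^2f(e,e)=\Phi''(v_0)\ne0$. A planar nilpotent point with this
quadratic coefficient nonzero is a cusp \cite[Chap.~3]{DLA}: it has one
incoming and one outgoing separatrix, both tangent to $e$, and two hyperbolic
sectors. By the reduction theorem the onset orbit is unique. Moreover, the
local stable set of $P_0$ lies in a $C^1$ hypersurface tangent at $P_0$ to
$\ker\ell$. By Eq.~\eqref{eq.null}, the voltage direction is transverse to this
hypersurface near $P_0$.

Given a BT loop, choose a point with $y\ne0$ on its final approach, close to
$P_0$. Such points exist, as $y\equiv0$ on a time interval forces a fixed
point. Add to the current a small multiple of a nonnegative bump function
concentrated at this point. To first order, this displaces the orbit
transversally to the hypersurface. The orbit then misses the local stable set,
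leaves along the outgoing separatrix, and has an additional passage. The
earlier passages are unchanged. After at most $k$ arbitrarily small changes,
the onset orbit is not a loop with at most $k$ passages. Taking the union over
$k$ proves the lemma and Theorem~1(e). \hfill$\square$

\section{Construction of the counterexample}

We place small attracting cycles on the outgoing branch of the saddle-node.
They will catch the onset orbit at all capacitances $C\ge C_a$ where an SNL
could occur.

\subsection{Rescaling near the saddle-node}

Choose a compact interval $J\subset(C_a,\infty)$ inside the planar SNIC window,
with $C_0$ in its interior. Take $C_b$ larger than the planar $\overline C$,
and let $\mathcal K=[C_a,C_b]\setminus{\rm int}\,J$. Add a gate with
$x_{2\infty}=x_{1\infty}$, $\tau_2(v_0)\ne\tau_1(v_0)$ and
$\tau_2(v_1)=\tau_1(v_1)$. Introduce coordinates by
\[
v=v_0+\epsilon+\epsilon^2V,\qquad
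x_j=x_{1\infty}(v_0+\epsilon+\epsilon^2U_j),
\]
and replace $F(v,x_1)$ by $F(v,x_1)+\epsilon^2\Psi(V,U_1,U_2)$. The smooth
function $\Psi$ will have compact support disjoint from the diagonal
$V=U_1=U_2$. For small $\epsilon>0$, this leaves (A1), $\Phi$,
$F(v_1,\cdot)$ and the current near $P_0$ unchanged. Outside the support,
$(v,x_1)$ follows the planar model and $x_2$ is passive. So $\CBT$ is
unchanged, and the planar coordinate $z$ still distinguishes SNIC from SNL.

As $\epsilon\to0$, the rescaled system converges in $C^1$ on compact sets to
\begin{equation}\label{eq.limit}
C\dot V=\kappa+\beta_1(V-U_1)+\Psi,\qquad \tau_j\dot U_j=V-U_j,
\end{equation}
with coefficients evaluated at $v_0$. Put
$q=(\tau_1U_1-\tau_2U_2)/(\tau_1-\tau_2)$. Then $U_1=q+\tau_2\dot q$,
$U_2=q+\tau_1\dot q$ and $V=U_1+\tau_1\dot U_1$. Thus $(q,\dot q,\ddot q)$ are
linear coordinates, and Eq.~\eqref{eq.limit} becomes
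\begin{equation}\label{eq.jerk}
C\tau_1\tau_2\,\dddot q=\Psi+A_C(\dot q,\ddot q)
\end{equation}
with an affine function $A_C$. The diagonal is $\dot q=\ddot q=0$.

For $\Psi=0$, the system is invariant under translations of $q$. The line
$L_C=\{\dot q=s_C,\ \ddot q=0\}$ is an orbit. It attracts all orbits, with
transverse eigenvalues $(\CBT/C-1)/\tau_1$ and $-1/\tau_2$. By
Eq.~\eqref{eq.cm}, the rescaled outgoing branch of the unperturbed onset orbit
converges to $L_C$ on compact sets. These statements are uniform for
$C\in[C_a,C_b]$.

\subsection{Traps}

\paragraph*{\textbf{Lemma 8} One trap: For each $C^*\in\mathcal K$ there is a
$\Psi$, with compact support disjoint from the diagonal and from $L_{C_0}$,
such that at $C=C^*$ the orbit arriving along $L_{C^*}$ converges to a
hyperbolic attracting cycle.}
Take $0<2\sigma<s_{C_0}$ and $g=-q+(\sigma^2-q^2-\dot q^2)\dot q$. The circle
$q^2+\dot q^2=\sigma^2$ is a hyperbolic attracting cycle of $\ddot q=g$, and
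hence also of the third-order equation
\begin{equation}\label{eq.cycle}
\frac{\mathrm d}{\mathrm dt}(\ddot q-g)=-(\ddot q-g).
\end{equation}
On the solution of $\ddot q=g$ with $q(0)=-2\sigma$ and $\dot q(0)=0$, the
quantity $q^2+\dot q^2$ decreases strictly to $\sigma^2$. For small $t_0>0$ we
therefore have $\dot q(t_0)>0$, $q(t_0)<-\sigma$, and $q(t)>q(t_0)$ for all
$t>t_0$.

Keep this solution for $t\ge t_0$. Extend it smoothly to $t<t_0$ so that
$\dot q>0$, that $\dot q=s_{C^*}$ at early times, and that $\ddot q\ne0$
whenever $\dot q=s_{C_0}$. This is possible because $s_{C^*}\ne s_{C_0}$. The
curve $(q,\dot q,\ddot q)$ is injective, since $q$ increases on the new part
and stays below $q(t_0)$ there. It accumulates only on the cycle. Curve and
cycle avoid the diagonal and $L_{C_0}$.

Equation~\eqref{eq.jerk} now prescribes $\Psi$ along the curve, with the value
zero at early times. Near the cycle, prescribe $\Psi$ so that
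Eq.~\eqref{eq.cycle} holds. The two prescriptions agree where they overlap.
Away from the cycle the curve is embedded, so a partition of unity gives the
required extension. \hfill$\square$

\medskip
Such a trap is robust. Choose a point of $L_{C^*}$ whose $q$ is smaller than
anywhere on the support. It has a small neighborhood $O$ such that, for $C$
near $C^*$, the line $L_C$ meets $O$ and all orbits starting in $O$ remain in a
fixed compact set. The latter also holds for $C^1$-close vector fields.

\paragraph*{\textbf{Proof of Theorem 3}}
Cover $\mathcal K$ by finitely many compact intervals $J_1,\dots,J_m$ on which
such traps operate. Translate trap $i$, with its entrance $O_i$, by $iD$ in
$q$, and let $\Psi$ be the sum of the translated functions. For large $D$ the
supports are disjoint. Moreover, for $C\in J_i$, attraction to $L_C$ ensures
that an orbit of the system with $\Psi=0$ that starts in the support of a trap
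$l<i$ enters $O_i$ before it meets the support of any trap $l\ge i$. Fix such a
$D$. This property concerns bounded times, so it also holds for small
$\epsilon>0$. The unperturbed onset orbit enters $O_i$ in the same way.

\emph{There is no loop for $C\in\mathcal K$.} Let $C\in J_i$. A loop would
either never visit the supports of the traps $l<i$, or visit them for a last
time. In both cases it would then enter $O_i$ and remain away from $P_0$
forever, a contradiction.

For the other capacitances, note that the support of $\Psi$ projects into a
planar set $R_\epsilon$ on which $v-v_0=\epsilon+O(\epsilon^2)$ and
$y_1=O(\epsilon^2)$. A loop either avoids the support and projects to a planar
loop, or it finally follows a planar orbit that starts in $R_\epsilon$.

\emph{There is no loop for $C\ge C_b$.} The planar model has none, by Lemma~1.
On $R_\epsilon$, the planar function~\eqref{eq.lyap} equals
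$-\kappa\epsilon^3/3+O(\epsilon^4)<0$. It does not increase, so no planar orbit
from $R_\epsilon$ tends to $P_0$.

\emph{There is no SNL for $C\in J$.} The planar loop is a SNIC. On
$R_\epsilon$ we have $z>0$ and $\zeta=O(\epsilon)$, uniformly in $C\in J$. For
small $\epsilon$, planar orbits from $R_\epsilon$ therefore follow this loop
into $z<0$.

\emph{There is a SNIC at $C_0$.} The unperturbed loop returns to $P_0$ from
$v<v_0$. For small $\epsilon$, its projection thus meets $R_\epsilon$ only on
the outgoing branch. There the rescaled loop is close to $L_{C_0}$, so it
misses the support and remains a loop. Its window lies within $J$, because the
ends of $J$ belong to $\mathcal K$. This proves (i) and (ii). \hfill$\square$

\end{document}
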